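# Limits of closed-form portfolio optimization under GARCH models

Claude

*Autonomous unpublished manuscript*

## Abstract

Escobar-Anel, Gollart and Zagst (2021) obtain the optimal power-utility weight in the Heston–Nandi GARCH model, for approximated wealth dynamics, from a recursion with one step per period. We ask whether the recursion can be replaced by an exact formula, as in Heston's model. Fix a stationary market with $\beta+\alpha\theta(\theta+\lambda+\frac12)\ne1$, and regard the weight as a function of risk aversion. If $\alpha\beta(\lambda+\frac12)=0$, the weight has an elementary formula. Otherwise we prove two obstructions.

First, no expression built from algebraic differential equations in risk aversion and invertible linear recurrences in the horizon gives the weight at all large horizons. This excludes any nesting of elementary functions, partial sums and partial products. Second, even a formula chosen separately for horizon $n$ needs $\Omega(n/\log n)$ operations, if it uses arithmetic and special functions defined by polynomial differential systems of bounded size. The recursion uses $O(n)$. Under analogous conditions, both obstructions hold for the recursion behind the Heston–Nandi moment generating function.

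## 1. Introduction

Explicit solutions have shaped dynamic portfolio theory since Merton (1969). For the stochastic volatility model of Heston (1993), Kraft (2005) expresses the optimal weight through one square root and one exponential, whatever the horizon.

In discrete time, "closed form" usually means something weaker. Heston and Nandi (2000) compute the moment generating function (m.g.f.) of their GARCH model by a nonlinear recursion. Escobar-Anel, Gollart and Zagst (2021), henceforth EGZ, solve the portfolio problem by a similar recursion, after approximating the self-financing condition. Escobar-Anel, Spies and Zagst (2021) extend this to non-Gaussian affine models, again recursively. We know of no earlier result deciding whether these recursions can be solved.

One stream of mathematical work concerns iteration and differential equations. Ritt (1926) classified the rational maps whose Poincaré functions satisfy an algebraic differential equation; Di Vizio and Fernandes (2021) give a modern proof. Boshernitzan and Rubel (1986) studied when all iterates of a polynomial satisfy a common equation. These results concern a fixed map as a function of its starting point. In a fixed GARCH market, however, risk aversion moves the map and the starting point together. A useful formula might also contain sums and products over time, as in Karr (1981), and these need not satisfy any common differential equation.

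A second stream concerns the size of formulas. Strassen (1974) showed that polynomials with very rapidly growing coefficients are hard to evaluate. Grigoriev, Singer and Yao (1995) counted the roots and exponentials needed to compute algebraic functions, which gives no bound for rational functions. Fuchs and Zannier (2012) showed that the iterates of a fixed rational map, with listed exceptions, need more and more monomials.

The contributions of this paper are as follows.

1. For every stationary market off one explicit hypersurface, we decide whether the EGZ weight can be written with differential equations and linear recurrences, nested in any order. It can if and only if $\alpha\beta(\lambda+\frac12)=0$.
2. In the negative case we prove that the EGZ recursion is optimal up to a logarithmic factor, among formulas that use arithmetic, arbitrary complex constants and a broad class of special functions.
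3. We extend the first result to the value function and, under analogous conditions, both results to the Heston–Nandi m.g.f. recursion.

Section 2 gives the setting and the two notions of formula. Section 3 states the results, Section 4 applies them to the parameters used by EGZ, and Section 5 concludes. Most proofs are in the appendices.

## 2. Mathematical setting and outline of the approach

The log price and its conditional variance follow

$$X_t=X_{t-1}+r+\lambda h_t+\sqrt{h_t}\,\varepsilon_t,\qquad h_{t+1}=\omega+\beta h_t+\alpha(\varepsilon_t-\theta\sqrt{h_t})^2 .$$

The $\varepsilon_t$ are independent standard normal variables, $\alpha,\beta,\omega\ge0$, and $\beta+\alpha\theta^2<1$. All market parameters are fixed numbers. Write $\bar\lambda=\lambda+\frac12$ and $\theta^*=\theta+\bar\lambda$.

The investor has utility $v^\gamma/\gamma$ with $\gamma<0$. With $n$ periods left, log wealth $W$ and next-period variance $h$, the EGZ value function is

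$$\Phi_n=\gamma^{-1}\exp(D_n+\gamma W+E_nh).$$

The optimal weight with $n+1$ periods left is $\pi_n$. Here $D_0=E_0=0$ and

$$
\begin{aligned}
\pi_n&=\frac{\bar\lambda-2\alpha\theta^*E_n}{1-\gamma-2\alpha E_n},\\
E_{n+1}&=(\beta+\alpha\theta^2)E_n+\frac{(\gamma\pi_n-2\alpha\theta E_n)^2}{2(1-2\alpha E_n)}+\gamma\Big(\bar\lambda\pi_n-\frac{\pi_n^2}2\Big),\\
D_{n+1}&=D_n+\gamma r+\omega E_n-\tfrac12\log(1-2\alpha E_n).
\end{aligned}\tag{1}
$$

EGZ assume $1-2\alpha E_n>0$. Appendix B shows that this is automatic for $\gamma<0$.

The $n$-period m.g.f. of the log price is $\Psi_n(u)=\exp(uX+A_n+B_nh)$, where $X$ is the current log price, $A_0=B_0=0$ and

$$
\begin{aligned}
B_{n+1}&=u\lambda+(\beta+\alpha\theta^2)B_n+\frac{(u-2\alpha\theta B_n)^2}{2(1-2\alpha B_n)},\\
A_{n+1}&=A_n+ur+\omega B_n-\tfrac12\log(1-2\alpha B_n).
\end{aligned}\tag{2}
$$

Both recursions reduce to the family of maps

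$$f_s(z)=\beta z+s-\frac1z .$$

**Lemma 1.** *Let $\alpha>0$. For (1), assume $\bar\lambda\neq0$ and put*

$$\zeta_n=\frac{1-\gamma-2\alpha E_n}{\sqrt\alpha\,(\theta-\gamma\theta^*)},\qquad \vartheta=\theta^*.$$

*For (2), put*

$$\zeta_n=\frac{1-2\alpha B_n}{\sqrt\alpha\,(\theta-u)},\qquad \vartheta=\theta+2\lambda .$$

*In either case let $\kappa=1-\beta-\alpha\theta\vartheta$, $\rho=\sqrt\alpha(\theta+\vartheta)$ and $s=\kappa\zeta_0+\rho$. Then $\zeta_{n+1}=f_s(\zeta_n)$. For (1), moreover, $\pi_n=\theta^*-1/(\sqrt\alpha\,\zeta_n)$.*

*Proof.* See Appendix B. □

If $\kappa\ne0$, then $s$ is an invertible Möbius function of $\gamma$ or $u$. Hence $\zeta_n=F_n(s)$, where

$$F_0(s)=\frac{s-\rho}{\kappa},\qquad F_{n+1}(s)=f_s(F_n(s)).\tag{3}$$

Our first notion of formula describes one expression that is valid at all large horizons. Let $\mathcal M$ be the field of germs of meromorphic functions of $\gamma$ at a fixed point. Sequences in $\mathcal M$ that agree for large $n$ are identified.

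**Definition 2.** The *explicit sequences* form the smallest class of sequences in $\mathcal M$ with the following properties.

- **(E1)** It contains the sequence $x_n=\gamma$ and every sequence of complex constants.
- **(E2)** It is closed under addition, multiplication, division by sequences with nonzero terms, differentiation, and the shifts $n\mapsto n\pm1$.
- **(E3)** Suppose $P_n(y_n,y_n',\dots,y_n^{(q)})=0$, where $q$ is fixed and the $P_n$ are nonzero polynomials of bounded degree whose coefficients form explicit sequences. Then $(y_n)$ is explicit.
- **(E4)** Suppose $Y_{n+1}=\mathbf M_nY_n$, where the $\mathbf M_n$ are invertible matrices of fixed size whose entries form explicit sequences. Then the components of $(Y_n)$ are explicit.

Rule (E1) admits any function of the horizon alone. Rule (E4) admits any meromorphic function of $\gamma$ alone. It also admits $\sum_{j\le n}x_j$, products $\prod_{j\le n}x_j$ of nonzero terms, and $\Gamma(n+\gamma)$. Rule (E3) admits roots, antiderivatives, and composition with any function that satisfies an algebraic differential equation.

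The second notion allows a different formula at each horizon and counts its operations.

**Definition 3.** Fix $d\ge2$. A *special function* is a component of a holomorphic solution of a system

$$\phi_i'=Q_i(\phi_1,\dots,\phi_d),\qquad i=1,\dots,d,$$

where the $Q_i$ are complex polynomials of degree at most $d$. A *formula of length $L$* is a list $g_0=\gamma,g_1,\dots,g_L$ of holomorphic germs at a common point. Each $g_i$ with $i\geq1$ is a constant, a sum or product of two earlier entries, or a special function of an earlier entry. We write $L_d(g)$ for the least length of a formula, at any base point, with $g_L=g$.

The case $d=2$ includes reciprocals, exponentials, logarithms, sines and arbitrary complex powers. A larger fixed $d$ includes the normal distribution function, as well as Bessel, Gauss hypergeometric and elliptic functions with constant parameters. Both definitions apply equally to the variable $u$.

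Growth of degrees cannot settle either question. For $\beta=\frac12$ and $s=0$, the $n$-th iterate of $f_s$ has degree $2^n$, yet it equals

$$\sqrt2\cot\!\big(2^n\operatorname{arccot}(z/\sqrt2)\big).$$

For the first question, we show that the last operation in a supposed expression for $F_n$ can always be removed. Rule (E4) cannot help because it is reversible, whereas $f_s$ is two-to-one. Rule (E3) cannot help because the critical values of the iterates move too freely with $s$.

For the second question, we continue $F_n$ to a complex parameter at which a critical point is periodic. There the Taylor coefficients of a difference of two of the $F_n$ have geometrically spaced valuations at a suitable prime. A short formula cannot produce such coefficients.

## 3. Limits of the portfolio solution

### 3.1 Main results

Both theorems assume

$$\beta+\alpha\theta\theta^*\ne1.\tag{4}$$

This holds in particular when the variance is also stationary under the Heston–Nandi risk-neutral measure, that is, when $\beta+\alpha\theta^{*2}<1$. Indeed, then $\alpha|\theta\theta^*|<1-\beta$.

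**Theorem 4.** *Assume (4), and take germs at any $\gamma_0<0$. The sequence $(\pi_n)$ is explicit if and only if $\alpha\beta\bar\lambda=0$.*

**Theorem 5.** *Assume (4) and fix $d\ge2$. If $\alpha\beta\bar\lambda=0$, then $L_d(\pi_n)$ is bounded. Otherwise there are $\epsilon,C>0$, depending only on the market and $d$, such that for all large $n$,*

$$\epsilon\,\frac n{\log n}\le L_d(\pi_n)\le Cn .$$

*Proof of Theorems 4 and 5.* If $\alpha\bar\lambda=0$, then (1) gives Merton's weight $\pi_n=\bar\lambda/(1-\gamma)$.

If $\alpha\bar\lambda\ne0$ and $\beta=0$, Lemma 1 gives $\zeta_n=w_{n+1}/w_n$, where $w_0=1$, $w_1=\zeta_0$ and $w_{n+2}=sw_{n+1}-w_n$. Thus $(\pi_n)$ is explicit. Writing $s=2\cosh\psi$ gives a formula of bounded length:

$$\pi_n=\theta^*-\frac1{\sqrt\alpha}\,\frac{\zeta_0\sinh (n\psi)-\sinh((n-1)\psi)}{\zeta_0\sinh((n+1)\psi)-\sinh (n\psi)}.$$

The bound $Cn$ comes from (1). The two negative statements are proved in Appendix A. □

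Kraft's continuous-time weight is explicit and has bounded length. By contrast, Theorems 4 and 5 apply at any trading interval, however short, whose parameters meet their assumptions. The cause is the term $\beta h_t$, which raises the degree of $f_s$ from one to two.

### 3.2 The value function and the m.g.f.

**Corollary 6.** *Fix $W$, $X$ and $h$.*

*(a) If (4) holds and $\alpha\beta\bar\lambda\ne0$, then $(\Phi_n)$ is not explicit at any $\gamma_0<0$, and $L_d(E_n)=\Omega(n/\log n)$.*

*(b) If $\alpha\beta\ne0$ and $\beta+\alpha\theta(\theta+2\lambda)\ne1$, then $(\Psi_n)$ is not explicit at $u=0$, and $L_d(B_n)=\Omega(n/\log n)$.*

*Proof.* See Appendix B. □

Part (b) involves no approximation of wealth. Replacing $(\lambda,\theta)$ by $(-\frac12,\theta^*)$ gives the corresponding statement for the risk-neutral m.g.f. used in option pricing.

## 4. Numerical analysis

EGZ use the daily estimates of Christoffersen, Heston and Jacobs (2006):

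$$\alpha=3.660\cdot10^{-6},\qquad\beta=0.9026,\qquad\theta=128.4,\qquad\lambda=2.772 .$$

Here $\alpha\beta\bar\lambda\ne0$, and the constant $\kappa$ of Lemma 1 takes the following values.

| Recursion | $\kappa$ |
|---|---|
| Portfolio weight | 0.0355 |
| Physical m.g.f. | 0.0345 |
| Risk-neutral m.g.f. | 0.0344 |

All the negative results therefore hold for this single numerical market.

Approximation remains easy. For $\gamma=-5$, the sequence $\zeta_n$ increases to the larger fixed point of $f_s$, and the slope of $f_s$ stays below $0.966$ along the way. The weight rises from $\pi_0\approx0.5453$ to $\pi_\infty\approx0.5660$, with

$$0\le\pi_\infty-\pi_n\le0.021\cdot0.966^n .$$

## 5. Conclusion

Under (4), the EGZ recursion has an explicit solution only when the weight is myopic or $\beta=0$. In every other such market, no formula in the sense of Definition 3 shortens it by more than a logarithmic factor. We leave open whether that factor can be removed. We also do not treat the hypersurface $\kappa=0$, on which $s$ is constant.

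## References

Boshernitzan, M., Rubel, L. A. (1986). Coherent families of polynomials. *Analysis* 6, 339–389.

Christoffersen, P., Heston, S., Jacobs, K. (2006). Option valuation with conditional skewness. *J. Econometrics* 131, 253–284.

Cohn, R. M. (1965). *Difference Algebra*. Interscience.

Di Vizio, L., Fernandes, G. (2021). A Galoisian proof of Ritt theorem on the differential transcendence of Poincaré functions. arXiv:2102.08268.

Eremenko, A. (1998). Rational solutions of first-order differential equations. *Ann. Acad. Sci. Fenn. Math.* 23, 181–190.

Escobar-Anel, M., Gollart, M., Zagst, R. (2021). Closed-form portfolio optimization under GARCH models. arXiv:2109.00433.

Escobar-Anel, M., Spies, B., Zagst, R. (2021). Expected utility theory on general affine GARCH models. *Appl. Math. Finance* 28, 477–507.

Fuchs, C., Zannier, U. (2012). Composite rational functions expressible with few terms. *J. Eur. Math. Soc.* 14, 175–208.

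Grigoriev, D., Singer, M., Yao, A. (1995). On computing algebraic functions using logarithms and exponentials. *SIAM J. Comput.* 24, 242–246.

Heston, S. (1993). A closed-form solution for options with stochastic volatility with applications to bond and currency options. *Rev. Financ. Stud.* 6, 327–343.

Heston, S., Nandi, S. (2000). A closed-form GARCH option valuation model. *Rev. Financ. Stud.* 13, 585–625.

Karr, M. (1981). Summation in finite terms. *J. ACM* 28, 305–350.

Kraft, H. (2005). Optimal portfolios and Heston's stochastic volatility model: an explicit solution for power utility. *Quant. Finance* 5, 303–313.

Lang, S. (1960). Integral points on curves. *Publ. Math. IHÉS* 6, 27–43.

Merton, R. C. (1969). Lifetime portfolio selection under uncertainty: the continuous-time case. *Rev. Econ. Stat.* 51, 247–257.

Ritt, J. F. (1926). Transcendental transcendency of certain functions of Poincaré. *Math. Ann.* 95, 671–682.

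The Stacks Project, Tag 00PH.

Strassen, V. (1974). Polynomials with rational coefficients which are hard to compute. *SIAM J. Comput.* 3, 128–149.

## Appendix A. Proofs

We prove that the sequence $F=(F_n)$ in (3) is not explicit and that $L_d(F_n)=\Omega(n/\log n)$. We use only

$$0<\beta<1,\qquad \kappa,\rho\in\mathbb R,\qquad\kappa\ne0,\qquad \rho\ne0\ \text{ or }\ \kappa>0 .\tag{5}$$

The last condition holds in Lemma 1, because $\rho=0$ gives $\kappa=1-\beta+\alpha\theta^2$.

A Möbius change of variable preserves explicitness and changes lengths by a bounded amount. So does the passage between $F_n$ and $\pi_n$, $E_n$ or $B_n$. For lengths, we may move the base point slightly to avoid poles. We therefore use $s$ as the variable, and primes denote $d/ds$.

We write $f_s^k$ for the $k$-th iterate. The critical points of $f_s$ are $\pm c$, where $c=-i/\sqrt\beta$. Both are simple, and $f_s(\pm c)=s\mp2i\sqrt\beta$.

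### A.1 Proof of Theorem 4

**Lemma 7.** *Let $v_1\in\mathbb C[s]$ have degree one, and let $v_{k+1}=f_s(v_k)$. Every $v_k$ is nonconstant, and its number of distinct finite poles tends to infinity. No nonzero $P\in\mathbb C[s,x,y]$ satisfies $P(s,v_k,v_k')=0$ for all $k$.*

The last assertion also follows from the preceding one and Eremenko (1998). We give a direct proof.

*Proof.* The finite poles of $v_{k+1}$ are the finite poles and zeros of $v_k$. Thus $v_k$ has a pole for $k\ge2$.

If the number of poles stayed bounded, then for all large $k$ we would have $v_k=1/Q_k$ with $Q_k$ a nonconstant polynomial. The reduced fraction

$$v_{k+1}=\frac{\beta+Q_k(s-Q_k)}{Q_k}$$

would have a constant numerator, forcing $Q_k=s$. But then $Q_{k+1}=s/\beta\ne s$, a contradiction.

Now suppose $P=\sum p_{ij}(s)x^iy^j$ is such a relation. Choose a pole $s_*$ of some $v_k$ at which no nonzero $p_{ij}$ vanishes. If $v_k\sim a(s-s_*)^{-e}$, then $v_{k+l}\sim\beta^la(s-s_*)^{-e}$ for all $l\geq0$. The most singular terms of the relation give

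$$\sum p_{ij}(s_*)(-e)^j(\beta^la)^{i+j}=0 .$$

The sum is over the monomials of $P$ that maximize $e(i+j)+j$. These have distinct values of $i+j$. Hence a nonzero polynomial has the infinitely many roots $\beta^la$, which is impossible. □

**Lemma 8.** *Let $K\supset\mathbb C(s)$ be a differential field and let $q\geq1$. In a differential extension of $K$, let $z_{j+1}=f_s(z_j)$ for $j\ge0$, with $z_0,\dots,z_0^{(q-1)}$ algebraically independent over $K$. Then there are no nonzero polynomials $P_j$ over $K$, of bounded degree, with $P_j(z_j,\dots,z_j^{(q)})=0$ for all $j$.*

*Proof.* Suppose such polynomials exist.

*Step 1: averaging the roots.* Put $K_j=K(z_j,\dots,z_j^{(q-1)})$. For $i\ge1$,

$$z_{j+1}^{(i)}-(\beta+z_j^{-2})\,z_j^{(i)}\in K(z_j,\dots,z_j^{(i-1)}).\tag{6}$$

The factor $\beta+z_j^{-2}$ is nonzero, since $z_j$ is transcendental over $K$. Thus $K_j=K_{j+1}(z_j)$ is an algebraic extension of $K_{j+1}$. It follows that the $q$ generators of each $K_j$ are algebraically independent.

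Let $m_j$ be the degree of $z_j^{(q)}$ over $K_j$. By (6), this is also the degree of $z_{j+1}^{(q)}$ over $K_j$, so $m_j\le m_{j+1}$. The $m_j$ are bounded. After discarding initial terms, we may assume they are equal.

Write the mean of the conjugates of $z_j^{(q)}$ over $K_j$ as $R_j(z_j,\dots,z_j^{(q-1)})$. The rational function $R_j$ has bounded degree, because it is read off from an irreducible factor of $P_j$.

Fix $N\geq1$. For indeterminates $x_0,x_1,\dots$, put

$$\phi=f_s^N(x_0),\qquad \mathcal D=\partial_s+\sum_i x_{i+1}\partial_{x_i},\qquad y_i=\mathcal D^i\phi .$$

A subscript $x$ on $\phi$ denotes $\partial_{x_0}$. Write $y_q=\phi_xx_q+G(x_0,\dots,x_{q-1})$. Since $m_0=m_N$, the element $z_N^{(q)}$ has the same minimal polynomial over $K_N$ and over $K_0$. Averaging its conjugates gives the identity

$$R_N(y_0,\dots,y_{q-1})=\phi_x\,R_0(x_0,\dots,x_{q-1})+G .\tag{7}$$

*Step 2: evaluation at critical points.* Put $v_k=f_s^k(c)$. For $1\le k\le N$, choose $p_k$ algebraic over $\mathbb C(s)$ with $f_s^{N-k}(p_k)=c$.

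By Lemma 7, the forward images of $\pm c$ are nonconstant rational functions of $s$. Hence the orbit of $p_k$ avoids $0$ and $\infty$, and it meets a critical point exactly once. The $p_k$ are therefore distinct, and

$$\phi(p_k)=v_k,\qquad\phi_x(p_k)=0,\qquad\phi_{xx}(p_k)\ne0,\qquad\phi_s(p_k)=v_k' .$$

Call $k$ *good* if $x_0-p_k$ does not divide the denominator of $R_0$. The number of other indices is bounded independently of $N$. We claim that the points $(v_k,v_k')$ with $k$ good lie on a plane curve over $K$ of degree bounded independently of $N$.

If $q=1$, then $G=\phi_s$. Evaluating (7) at $p_k$ gives $R_N(v_k)=v_k'$, which proves the claim.

Let $q\ge2$. The chain rule gives

$$\partial y_i/\partial x_{i-1}=i(\phi_{xs}+\phi_{xx}x_1)\qquad(i\ge2).\tag{8}$$

Let $S_j$ be the derivative of $R_j$ in its last argument. Differentiating (7) in $x_{q-1}$ yields

$$S_N(y_0,\dots,y_{q-1})-S_0(x_0,\dots,x_{q-1})=q\,\frac{\phi_{xs}+\phi_{xx}x_1}{\phi_x}.$$

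The right side has a pole along $x_0=p_k$. For good $k$, the function $S_0$ has none. So if $Q$ is the denominator of $R_N$, then $Q(y_0,\dots,y_{q-1})$ vanishes on this hyperplane.

On the hyperplane we have $y_0=v_k$ and $y_1=v_k'$. For $i\ge2$, the function $y_i$ depends there only on $x_1,\dots,x_{i-1}$, and by (8) it does depend on $x_{i-1}$. Thus $y_2,\dots,y_{q-1}$ are algebraically independent there.

View $Q$ as a polynomial in its last $q-2$ arguments. Each coefficient then vanishes at $(v_k,v_k')$ for every good $k$. Any nonzero coefficient defines the required curve.

*Step 3: a single curve.* Add a line through each of the remaining points. For every $N$, some nonzero polynomial of one fixed bounded degree now vanishes at $(v_k,v_k')$ for all $k\le N$. The spaces of such polynomials are finite-dimensional and decrease with $N$, so one polynomial works for all $k$.

The vanishing conditions are linear equations over $\mathbb C(s)$. We may therefore take its coefficients in $\mathbb C[s]$, contradicting Lemma 7. □

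**Completion of the proof.** Let $\sigma$ be the shift on sequences. The *pseudo-inverse* of a sequence inverts its nonzero terms and keeps its zero terms. A *level* is a ring of sequences that contains those in (E1) and is closed under $\sigma^{\pm1}$, differentiation and pseudo-inversion.

The sequences of rational functions of bounded degree form a level $\mathcal A_0$. If $F$ is explicit, there is a finite chain of levels

$$\mathcal A_0\subset\mathcal A_1\subset\dots\subset\mathcal A_l\ni F,$$

each generated from its predecessor by one application of (E3) or (E4).

Say that $F$ has *order at most $q$* over a level $\mathcal A$ if there is $P\in\mathcal A[x_0,\dots,x_q]$ such that

$$P_n\ne0,\qquad P_n(F_n,\dots,F_n^{(q)})=0\tag{9}$$

for all large $n$. For $q=0$, call $F$ *algebraic* over $\mathcal A$.

The sequence $F$ is algebraic over $\mathcal A_l$. It is not algebraic over $\mathcal A_0$: the rational root theorem would bound the degrees of the denominators of the $F_n$, contrary to Lemma 7. It therefore suffices to show that algebraicity descends along each step $\mathcal A\subset\mathcal B$ of the chain.

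*Passing to fields.* For a free ultrafilter $\mathcal U$ on $\mathbb N$, the ultrapower $\mathcal M^{\mathbb N}/\mathcal U$ is a differential field. So is the image $\mathcal A_{\mathcal U}$ of $\mathcal A$ in it. We use the following compactness fact.

> (C) Suppose that for every $\mathcal U$, the images of $F,\dots,F^{(q_{\mathcal U})}$ are algebraically dependent over $\mathcal A_{\mathcal U}$. Then for some $\mathcal U$, the sequence $F$ has order at most $q_{\mathcal U}$ over $\mathcal A$.

To prove (C), lift each dependence to a polynomial over $\mathcal A$. It satisfies (9) on a set $N_{\mathcal U}\in\mathcal U$. Finitely many of these sets cover all large integers. Otherwise their complements would all belong to one free ultrafilter $\mathcal V$, contradicting $N_{\mathcal V}\in\mathcal V$. Glue the finitely many polynomials with indicator sequences, which belong to $\mathcal A$, and take the largest of the corresponding $q_{\mathcal U}$.

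Now assume that $F$ is algebraic over $\mathcal B$. Write $z_j$ for the image of $\sigma^jF$ in the ultrapower under consideration, so that $z_{j+1}=f_s(z_j)$.

*A step of type (E3).* The field $\mathcal B_{\mathcal U}$ is generated over $\mathcal A_{\mathcal U}$ by solutions of algebraic differential equations and their derivatives. Any finite set of its elements lies in a differential subfield of finite transcendence degree over $\mathcal A_{\mathcal U}$. Hence there is a least $q_{\mathcal U}$ for which $z_0,\dots,z_0^{(q_{\mathcal U})}$ are dependent over $\mathcal A_{\mathcal U}$.

Take $\mathcal U$ and $P$ from (C). If $q_{\mathcal U}\ge1$, the shifted polynomials $\sigma^jP$ contradict Lemma 8 with $K=\mathcal A_{\mathcal U}$. So $q_{\mathcal U}=0$, and $F$ is algebraic over $\mathcal A$.

*A step of type (E4).* The argument here is the limit-degree idea of difference algebra (Cohn, 1965). Let $\mathcal B_k$ be generated by $\mathcal A$ and the components of $Y,\dots,Y^{(k)}$, using ring operations and pseudo-inversion. Since the recurrence is invertible, $\mathcal B_k$ is closed under $\sigma^{\pm1}$. Also $\mathcal B=\bigcup_k\mathcal B_k$. Choose $k$ so that $\mathcal B_k$ contains the coefficients of an algebraic equation for $F$.

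Fix $\mathcal U$ and put $K=\mathcal A_{\mathcal U}$. The image $K'$ of $\mathcal B_k$ is a finitely generated field extension of $K$. Shifting the equation shows that the $z_{-j}$ have bounded degree over $K'$. The increasing fields $K'(z_{-j})$ therefore stabilize, so all $z_{-j}$ lie in one finitely generated extension of $K$.

If $z_0$ were transcendental over $K$, then

$$[K(z_{-j}):K(z_0)]=\deg f_s^j=2^j ,$$

and $\bigcup_jK(z_{-j})$ would not be finitely generated over $K$. But every subextension of a finitely generated field extension is finitely generated. Thus $z_0$ is algebraic over $\mathcal A_{\mathcal U}$ for every $\mathcal U$. By (C), $F$ is algebraic over $\mathcal A$. □

### A.2 Proof of Theorem 5

The first lemma adapts the pigeonhole method of Strassen (1974) to special functions.

**Lemma 9.** *Fix $d\ge2$ and $e\ge1$. There is $\epsilon>0$ such that the following holds for all large $M$. If $L_d(g)\le\epsilon M/\log M$, then*

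$$\sum_{I\subset\{1,\dots,M\}}\delta_I\prod_{k\in I}\frac{g^{(ke)}}{(ke)!}\equiv0\tag{10}$$

*for some $\delta_I\in\{-1,0,1\}$, not all zero.*

*Proof.* Take a formula of length $L$, with $1\le L\le M$. Constants $C$ depend only on $d$ and $e$.

Introduce an indeterminate for each entry of the formula. For each special-function step, add indeterminates for all components of its system and all coefficients of the $Q_i$. There are $J\le CL$ indeterminates in total.

The sum, product and chain rules define a derivation $\partial$ of the integer polynomial ring in these indeterminates. It sends the input to $1$ and the constants to $0$. After substitution of the actual germs, it becomes differentiation.

Let $\|\cdot\|$ be the sum of the absolute values of the coefficients. Induction along the formula gives $\deg\partial x\le CL$ and $\|\partial x\|\le C^L$ for every indeterminate $x$. Since $\|\partial P\|\le C^L\|P\|\deg P$, for $j\le eM$ we have

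$$\deg\partial^jg_L\le CM^2,\qquad\|\partial^jg_L\|\le \exp(CM^2).$$

For $I\subset\{1,\dots,M\}$, form the integer polynomial

$$p_I=\prod_{k\notin I}(ke)!\ \prod_{k\in I}\partial^{ke}g_L .$$

The sum of the $p_I$ over any family of subsets has degree at most $CM^3$ and norm at most $\exp(CM^3)$. There are at most $\exp\big((CM^3)^{J+1}\big)$ such integer polynomials.

For small $\epsilon$ and large $M$, this is less than $2^{2^M}$, the number of families. So two different families have the same sum. Subtract them, divide by $\prod_k(ke)!$ and substitute. □

Next we choose the parameter, using a standard normal-family argument from complex dynamics.

**Lemma 10.** *There is $s_0\in\mathbb C$ such that $c$ has exact period $m\ge3$ under $f_{s_0}$, its cycle does not contain $-c$, and the values $F_n(s_0)$ are finite and pairwise distinct.*

*Proof.* Put $s_1=2i\sqrt\beta$. Then

$$f_{s_1}(i\xi^2)=i\big(\sqrt\beta\,\xi+1/\xi\big)^2 .$$

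The map $\xi\mapsto\sqrt\beta\,\xi+1/\xi$ preserves the right half-plane. It fixes $(1-\sqrt\beta)^{-1/2}$, with derivative $2\sqrt\beta-1\in(-1,1)$. By the Schwarz lemma, $f_{s_1}$ has an attracting fixed point in the upper half-plane $\mathbb H$ whose basin contains $\mathbb C\setminus(-i[0,\infty))$. By (5), this set contains $F_0(s_1)$.

On a small disc $U\subset\mathbb H$ around $s_1$, the fixed point continues to an attracting fixed point $p(s)\in\mathbb H$. The $F_n$ are holomorphic on $U$ and converge uniformly to $p$. Since $f_s(\mathbb H)\subset\mathbb H$, the point $p(s)$ attracts all of $\mathbb H$, including $-c$.

The equation $(1-\beta)p^2-sp+1=0$ has nonsquare discriminant in $\mathbb C(s)$, so $p$ is not rational. In particular, we may shrink $U$ so that the multiplier $\beta+p^{-2}$ has no zero in $U\setminus\{s_1\}$. Let

$$Z=\{s\in U:F_n(s)=p(s)\text{ for some }n\}.$$

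For $s\in U\setminus Z$, the values $F_n(s)$ are pairwise distinct. Near a parameter in $U\setminus\{s_1\}$, the maps $f_s$ are injective on a common neighbourhood of the fixed point. Locally, $Z$ is then the zero set of one function $F_n-p\not\equiv0$. So $Z$ can accumulate in $U$ only at $s_1$.

Let $S$ be the set of $s\in U$ for which $c$ is periodic. At $s_1$, the orbit is $c\mapsto0\mapsto\infty$, and the critical values are $0$ and $4i\sqrt\beta$. After shrinking $U$, all periods occurring in $S$ are at least three. Moreover, $c$ and its two preimages are three holomorphic functions on $U$ with pairwise distinct values. It remains to show that $S\not\subset Z$.

Suppose $S\subset Z$. Then $U'=U\setminus\overline S$ is open, connected and dense in $U$. On $U'$, the functions $s\mapsto f_s^n(c)$, $n\geq1$, omit $c$ and its two preimages. By Montel's theorem they form a normal family.

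When $\operatorname{Im}s>2\sqrt\beta$, we have $f_s(c)=s-s_1\in\mathbb H$, so $f_s^n(c)\to p(s)$. By Vitali's theorem, this convergence holds throughout $U'$.

If $S$ is empty, this is false at $s_1$. If $S$ is nonempty, it is false near any point of $S$, where $c$ is attracted to a cycle of period at least three. Both cases give a contradiction. □

We use two results from algebra. Let $R$ be a finitely generated subring of $\mathbb C$.

- The equation $x+y=1$ has finitely many solutions in units of $R$ (Lang, 1960).
- For each nonzero maximal ideal $\mathfrak m$ of $R$, its fraction field has a discrete valuation $\nu$ with $\nu\ge0$ on $R$ and $\{x\in R:\nu(x)>0\}=\mathfrak m$ (Stacks Project, Tag 00PH).

**Lemma 11.** *With $s_0$ and $m$ as in Lemma 10, there are integers $n_0,i_0\geq0$ and $e\ge1$, a valuation $\nu$, and $\eta>0$ with the following property. For every $N$, the Taylor coefficients of*

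$$\Delta_N(s)=F_{n_0+Nm}(s)-F_{n_0+(N+1)m}(s)=\sum_jb_j(s-s_0)^j$$

*satisfy $\nu(b_{ke})=2^{N-k}\eta$ for $1\le k\le N-i_0$.*

*Proof.* *Step 1: the return map.* Let $c_0=c,c_1,\dots,c_{m-1}$ be the cycle. Its points are finite and nonzero. Let $R$ be the ring generated by

$$\beta^{\pm1},\quad\kappa^{\pm1},\quad\rho,\quad s_0,\quad c_i^{\pm1},\quad(c_i-c_j)^{-1}\ \ (i\ne j).$$

With $t=s-s_0$, put

$$H(t,z)=f_{s_0+t}^m(c+z)-c\in R[[t,z]].$$

Then $H(0,0)=H_z(0,0)=0$. The coefficient of $z^2$ in $H(0,z)$ is nonzero, because the cycle contains exactly one critical point.

The implicit function theorem gives a convergent series $\chi\in tR[[t]]$ with $H(t,\chi)=\chi$. Write

$$H(t,\chi+z)-\chi=z\big(\mu(t)+zG(t,z)\big).\tag{11}$$

Both series $\mu$ and $G$ have coefficients in $R$, with $\mu(0)=0$ and $G(0,0)\ne0$.

The multiplier $\mu$ is not identically zero. Otherwise the continued cycle would always contain a critical point, necessarily $c$. Then $f_s^m(c)\equiv c$, contrary to Lemma 7. Let $e$ be the order of $\mu$ at $0$. Enlarge $R$ so that $G(0,0)$ and the leading coefficient of $\mu$ are units.

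*Step 2: a prime at which the orbit meets the cycle.* Write $a_n=F_n(s_0)=P_n/Q_n$, where $P_0=a_0$, $Q_0=1$ and

$$P_{n+1}=\beta P_n^2+s_0P_nQ_n-Q_n^2,\qquad Q_{n+1}=P_nQ_n .$$

Since $\beta$ is a unit, no maximal ideal contains both $P_n$ and $Q_n$. The $a_n$ are distinct, so none lies on the cycle.

Suppose $P_n-c_iQ_n$ were a unit for all $n$ and $i=0,1,2$. Then

$$\frac{(c_1-c_2)(P_n-c_0Q_n)}{(c_1-c_0)(P_n-c_2Q_n)}+\frac{(c_2-c_0)(P_n-c_1Q_n)}{(c_1-c_0)(P_n-c_2Q_n)}=1$$

would give infinitely many solutions of the unit equation. Hence some $P_n-c_iQ_n\ne0$ lies in a maximal ideal $\mathfrak m$. Choose $\nu$ for this ideal, and let $\mathcal O$ be its completed valuation ring.

For this $n$, we have $Q_n=P_0\cdots P_{n-1}\notin\mathfrak m$. So $a_0,\dots,a_{n-1}$ are units of $\mathcal O$. From index $n$ onward, the orbit follows the cycle modulo the maximal ideal, so all later terms are units too. Consequently $F_j(s_0+t)\in\mathcal O[[t]]$ for every $j$. Moreover, for some $n_0$,

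$$\eta=\nu(a_{n_0}-c)\in(0,\infty).$$

*Step 3: valuations of the coefficients.* For $\tau>0$, consider the Gauss valuation on $\mathcal O[[t]]$,

$$\nu_\tau\Big(\sum_j b_jt^j\Big)=\min_j\big(\nu(b_j)+j\tau\big).$$

Put $Z_j=F_{n_0+jm}(s_0+t)-c-\chi(t)$. Its constant term has positive valuation, so we may substitute it into (11):

$$Z_{j+1}=Z_j\big(\mu+Z_j\,G(t,Z_j)\big).$$

Here $G(t,Z_j)$ is a unit and $\nu_\tau(\mu)=e\tau$. Thus, whenever $\nu_\tau(Z_j)\ne e\tau$,

$$\nu_\tau(Z_{j+1})=\nu_\tau(Z_j)+\min\{e\tau,\nu_\tau(Z_j)\}.$$

Choose $i_0$ with $2^{i_0-1}\ge e$. Let $i_0\le i\le N$ and

$$2^{i-1}\eta<e\tau<2^i\eta .$$

Then $\tau>\eta$, so $\nu_\tau(Z_0)=\eta$. The valuation doubles for $i$ steps and increases by $e\tau$ at every later step. Since $\Delta_N=Z_N-Z_{N+1}$, we obtain

$$\min_j\big(\nu(b_j)+j\tau\big)=2^i\eta+(N-i)e\tau .$$

This holds on an interval of values of $\tau$, on which only finitely many $j$ can attain the minimum. Comparing slopes and intercepts gives $\nu(b_{(N-i)e})=2^i\eta$. □

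**Completion of the proof.** Put $M=N-i_0$. By Lemma 11 and the uniqueness of binary expansions, the products $\prod_{k\in I}b_{ke}$, for $I\subset\{1,\dots,M\}$, have pairwise distinct valuations. No nontrivial combination of them with coefficients in $\{-1,0,1\}$ can vanish.

The function $\Delta_N$ is rational and regular at $s_0$. An identity (10) for $g=\Delta_N$ near any base point would therefore also hold at $s_0$. Lemma 9 now gives

$$L_d(\Delta_N)>\epsilon M/\log M$$

for all large $N$.

Given a large $n$, take the least $N$ with $n_0+Nm\ge n$. Fewer than $2m$ further applications of $f_s$ and one subtraction turn a formula for $F_n$ into one for $\Delta_N$. Hence

$$L_d(F_n)\ge\epsilon M/\log M-O(m),\qquad M=n/m+O(1).$$

Since $m$ is fixed, $L_d(F_n)=\Omega(n/\log n)$. □

## Appendix B. Complementary material

**The side condition in (1).** Suppose $\gamma<0$ and $E_n\le0$. The expression for $E_{n+1}$ is a convex quadratic in the weight, minimized at $\pi_n$. Comparison with the weight zero gives

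$$E_{n+1}\le\beta E_n+\frac{\alpha\theta^2E_n}{1-2\alpha E_n}\le0 .$$

By induction, $1-2\alpha E_n\ge1$ for all $n$.

**Proof of Lemma 1.** We use the identity

$$\theta^2x+\frac{(w-\theta x)^2}{1-x}=\frac{(\theta-w)^2}{1-x}+2\theta w-\theta^2 .\tag{12}$$

For (1), put $x=2\alpha E_n$, $y_n=1-\gamma-x$ and $a=\theta-\gamma\theta^*$. Then

$$\pi_n=\theta^*-\frac a{y_n},\qquad\theta-\gamma\pi_n=\frac{a(1-x)}{y_n}.$$

Applying (12) with $w=\gamma\pi_n$ gives

$$2\alpha E_{n+1}=\beta x+\alpha(\gamma\theta^{*2}-\theta^2)+\frac{\alpha a^2}{y_n}.$$

Since $(1-\beta)(1-\gamma)+\alpha(\theta^2-\gamma\theta^{*2})=\kappa y_0+\rho\sqrt\alpha\,a$, this reads

$$y_{n+1}=\beta y_n+\kappa y_0+\rho\sqrt\alpha\,a-\frac{\alpha a^2}{y_n}.\tag{13}$$

For (2), put $y_n=1-2\alpha B_n$ and $a=\theta-u$. Applying (12) with $x=2\alpha B_n$ and $w=u$ gives

$$y_{n+1}=\beta y_n+1-\beta+\alpha\theta^2-2\alpha u(\theta+\lambda)-\frac{\alpha a^2}{y_n},$$

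which is again (13). In both cases, divide by $\sqrt\alpha\,a$. □

**Proof of Corollary 6.** In both parts, (5) holds. Appendix A therefore gives the length bounds and shows that $(E_n)$ and $(B_n)$ are not explicit.

Suppose $(\Psi_n)$ is explicit, and put $x_n=A_n+hB_n$. Taking logarithmic derivatives in $u$ shows that $(x_n')$ is explicit. By (2), there is a fixed rational function $R$ with

$$x_{n+1}-x_n=R(u,B_n)-\tfrac12\log(1-2\alpha B_n).$$

Differentiation gives

$$x_{n+1}'-x_n'=R_u(u,B_n)+\Big(R_B(u,B_n)+\frac{\alpha}{1-2\alpha B_n}\Big)B_n' .$$

As a rational function of $B$, the bracket is nonzero: the derivative $R_B$ has no residues, while the second term has residue $-\frac12$. Clearing denominators gives an equation of type (E3) for $(B_n)$. This makes $(B_n)$ explicit, a contradiction.

The same argument with $x_n=D_n+hE_n$ proves the assertion for $(\Phi_n)$. □
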